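# Nonmajorized shapes for bounded-shape partitions with Schur convex sum objectives: short proofs

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that $n$ numbers of one sign are to be split into $p$ parts, each with a lower and an upper bound on its size, so as to maximize a Schur convex function of the part sums. It is enough to examine one partition for each nonmajorized shape-type, that is, for each feasible multiset of part sizes that is maximal under majorization. Chang, Chen, Guo, Hwang and Rothblum bounded the number of these types by $2^{p-1}$ and gave an $O(2^p+p2^{p-5}\log p)$-time algorithm for listing them.

We prove the bound by a parity argument. We also show that a feasible type is nonmajorized exactly when moving one unit from an entry to another entry at least as large never gives a feasible type. This yields a short recursion that lists each nonmajorized type exactly once, using $O(p2^p)$ operations. The recursion needs neither the adjustment of bounds nor the rules for boundary cases of the earlier algorithm; an example shows that those rules, as printed, can admit a majorized type.

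**Keywords** Optimal partition · Bounded-shape partition · Majorization · Schur convex function · Enumeration

## 1. Introduction

Let $\theta_1\le\cdots\le\theta_n$ be real numbers, and let $\pi=(\pi_1,\ldots,\pi_p)$ be a partition of $\{1,\ldots,n\}$. The vector $(|\pi_1|,\ldots,|\pi_p|)$ is the *shape* of $\pi$. We call $\pi$ *size-consecutive* (*reverse-size-consecutive*) if its parts are blocks of consecutive indices whose sizes, read from left to right, are nondecreasing (nonincreasing). Given integer $p$-vectors $L\le U$, the *feasible shapes* are the members of

$$\Gamma=\Big\{x\in\mathbb Z^p:\ L\le x\le U,\ \sum_{i=1}^p x_i=n\Big\}. \tag{1.1}$$

In statements that concern only shapes, $n$ and the bounds may have any sign, and $\Gamma$ may be empty.

For a vector $a$, let $S_k(a)$ be the sum of its $k$ largest entries. If $a$ and $b$ have the same length and the same sum, then $a$ *majorizes* $b$ when $S_k(a)\ge S_k(b)$ for all $k$. The majorization is *strict* unless $a$ and $b$ are *equivalent*, that is, rearrangements of each other. A function $f$ is *Schur convex* if $f(a)\ge f(b)$ for all such pairs $a,b$.

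The *shape-type*, or simply *type*, of a shape is the multiset of its entries. A type is *feasible* if some feasible shape has that type. A feasible shape or type is *nonmajorized* if no feasible shape strictly majorizes it.

The bounded-shape sum partition problem asks for the maximum of

$$F(\pi)=f\Big(\sum_{j\in\pi_1}\theta_j,\ldots,\sum_{j\in\pi_p}\theta_j\Big) \tag{1.2}$$

over partitions with shape in $\Gamma$. Constraints of this form go back to Barnes et al. (1992). Hwang and Rothblum (2005) solved the problem for Schur convex $f$ and $\theta_j$'s of one sign when there is a *majorizing shape*, a feasible shape that majorizes all the others.

Chang et al. (2006) removed the last assumption by passing to the nonmajorized types. They showed that there are at most $2^{p-1}$ such types when $p\ge4$ (their Corollary 3.4). Their main result (their Theorem 4.6) asserts that these types can be enumerated so that

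(a) only nonmajorized types are output;

(b) all nonmajorized types are output;

(c) there are at most $2^{p+1}$ outputs, counting repetitions; and

(d) the time is $O(2^p+p2^{p-5}\log p)$.

As in their paper, arithmetic operations and comparisons are charged unit time. Their proofs are the only earlier ones known to us; we have not made a comparison with the text of the later monograph of Hwang and Rothblum (2012).

In the present paper we prove the bound $2^{p-1}$ for all $p\ge1$. We obtain (a)–(d) with no repetitions, at most $2^{p-1}$ outputs and time $O(p2^p)$. The algorithm we analyze is a simplified version of theirs. Some change is unavoidable, because (a) can fail for their Algorithm 2 as printed (see Example 4.1).

We take from Chang et al. the two-part exchange argument, the comparison of shapes that differ in two parts, and the division of the enumeration into three branches. All of these are proved below. The simplification comes from two additions:

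- Assigning a set of even size to each nonmajorized shape replaces their study of nested sets of upper parts and the extremal set problem to which it leads.
- A converse to the exchange argument gives a test for being nonmajorized. With this test, the algorithm can be verified by a plain induction, without adjusting bounds or analyzing boundary cases.

The only outside result we use is that a perfect matching in a bipartite graph can be sought in cubic time.

Section 2 contains the test. The bound is proved in Section 3 and the enumeration theorem in Section 4. In Section 5, the same lemmas give the $O(p^2)$-time criterion of Chang et al. for the existence of a majorizing shape.

## 2. Nonmajorized shapes

In this section we characterize the nonmajorized shapes. We first recall why they matter (Hwang and Rothblum 2005; Chang et al. 2006). The later proofs do not depend on this proposition.

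**Proposition 2.1.** *Let $f$ be Schur convex, $L\ge0$ and $\Gamma\ne\emptyset$. If all $\theta_j\ge0$ (all $\theta_j\le0$), then (1.2) is maximized by a size-consecutive (reverse-size-consecutive) partition whose shape is nonmajorized.*

**Proof:** Let all $\theta_j\ge0$, and let $\pi$ be optimal. Choose a nonmajorized shape $y$ that majorizes the shape of $\pi$, and a size-consecutive partition $\sigma$ with shape $y$. Any $k$ parts of $\pi$ hold at most $S_k(y)$ numbers, while the last $k$ blocks of $\sigma$ hold the $S_k(y)$ largest numbers. So the part sums of $\sigma$ majorize those of $\pi$, and $F(\sigma)\ge F(\pi)$. For the other case, negate the $\theta_j$'s; negation preserves majorization. □

The next lemma is standard. Its proof is the classical description of majorization by Hardy, Littlewood and Pólya (see Marshall and Olkin (1979)).

**Lemma 2.2.** *Adding a common entry to two vectors, or deleting one from them, preserves majorization and strict majorization.*

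**Proof:** Put $g_a(t)=\sum_i\max\{a_i-t,0\}$ and $S_0(a)=0$. Then
$$g_a(t)=\max_k\,[S_k(a)-kt]\qquad\text{and}\qquad S_k(a)=\min_t\,[g_a(t)+kt].$$
Hence, for vectors with equal sums, $a$ majorizes $b$ if and only if $g_a\ge g_b$. A common entry contributes the same term to both sides, and it has no effect on equivalence. □

Call $(i,j)$ an *improving pair* for a feasible shape $z$ if $i\ne j$ and

$$z_i \text{ and } z_j \text{ both lie in the open interval } (L_j,U_i). \tag{2.1}$$

Chang et al. noted that a nonmajorized shape has no improving pair, and that the converse fails (their Lemma 2.4 and Example 2.1). The converse does hold once equivalent shapes are taken into account.

**Lemma 2.3.** *For a feasible shape $x$, the following are equivalent:*

*(a) some feasible shape strictly majorizes $x$;*

*(b) some feasible shape equivalent to $x$ has an improving pair;*

*(c) replacing some two entries $a\ge b$ of $x$ by $a+1$ and $b-1$ gives a feasible type.*

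**Proof:** (a) ⇒ (b). Let $y\in\Gamma$ strictly majorize $x$. Among the feasible shapes equivalent to $x$, let $z$ agree with $y$ in the most coordinates. Let $D\neq\emptyset$ be the set of coordinates where they differ, and choose $i,j\in D$ with $y_i$ largest and $y_j$ smallest. By Lemma 2.2, the restriction of $y$ to $D$ majorizes that of $z$, so $y_j\le z_k\le y_i$ for all $k\in D$. In particular,
$$y_j\le z_i<y_i\qquad\text{and}\qquad y_j<z_j\le y_i,$$
and $i\ne j$. If $z_i=y_j$ or $z_j=y_i$, then $y_j\le z_i<z_j\le y_i$. Swapping $z_i$ and $z_j$ then leaves each coordinate between its values in $z$ and in $y$. The result is feasible and agrees with $y$ in more coordinates, contrary to the choice of $z$. Hence $z_i$ and $z_j$ lie in $(y_j,y_i)\subseteq(L_j,U_i)$.

(b) ⇒ (c). Under (2.1), it is feasible to give part $i$ the size $\max\{z_i,z_j\}+1$ and part $j$ the size $\min\{z_i,z_j\}-1$.

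(c) ⇒ (a). The pair $(a+1,b-1)$ strictly majorizes $(a,b)$. Apply Lemma 2.2. □

**Corollary 2.4.** *Whether a feasible shape is nonmajorized can be decided in $O(p^5)$ time.*

**Proof:** Condition (c) involves $O(p^2)$ types. Such a type is feasible if and only if its $p$ entries can be matched to the $p$ intervals $[L_i,U_i]$, each entry to an interval containing it. The augmenting path method for bipartite matching decides this in $O(p^3)$ time (see Schrijver (2003), Chapter 16). □

The exponent 5 plays no role below; any polynomial bound would do.

## 3. Counting nonmajorized shape-types

For $A\subseteq\{1,\ldots,p\}$, let $v^A$ be the vector whose $k$th entry is $U_k$ for $k\in A$ and $L_k$ for $k\notin A$.

**Theorem 3.1.** *For every $p\ge1$, the number of nonmajorized types is at most $2^{p-1}$.*

**Proof:** Let $x$ be nonmajorized. If two parts $i\ne j$ were both strictly between their bounds, say with $x_j\le x_i$, then $L_j<x_j\le x_i<U_i$ and $(i,j)$ would be an improving pair. So there are a set $A$ and a coordinate $m$ such that $x$ agrees with $v^A$ outside $m$. We are free to put $m$ into $A$ or leave it out, and we make the choice for which $|A|$ is even.

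Two nonmajorized shapes that receive the same set $A$ differ in at most two coordinates. Of two pairs of numbers with the same sum, one majorizes the other. By Lemma 2.2, one of the two shapes therefore majorizes the other, and so they are equivalent. There are $2^{p-1}$ sets of even size. □

## 4. Listing all nonmajorized shape-types

For $p\ge2$, put $\alpha=\max_kU_k$ and $\beta=\min_kL_k$. We treat separately the nonmajorized types that contain $\alpha$, those that contain $\beta$, and those that contain neither. These classes correspond to the $U$-, $L$- and $E$-steps of Chang et al.

Among the parts with upper bound $\alpha$, let $u$ have the largest lower bound. Among the parts with lower bound $\beta$, let $\ell$ have the smallest upper bound. Let $\Gamma^+$ be the instance of (1.1) obtained by deleting part $u$ and replacing $n$ by $n-\alpha$. Let $\Gamma^-$ be obtained by deleting part $\ell$ and replacing $n$ by $n-\beta$.

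**Lemma 4.1.** *Deleting one copy of $\alpha$ is a bijection from the feasible types that contain $\alpha$ onto the feasible types of $\Gamma^+$. Such a type is nonmajorized if and only if its image is. The same holds for $\beta$ and $\Gamma^-$.*

**Proof:** If $x\in\Gamma$ and $x_k=\alpha$, then $U_k=\alpha$ and $L_k\le L_u$. Swapping $x_k$ and $x_u$ therefore gives a feasible shape in which part $u$ has size $\alpha$. Conversely, every shape in $\Gamma^+$ extends to such a shape. This gives the bijection.

No feasible entry exceeds $\alpha$, so a feasible type that majorizes one containing $\alpha$ must itself contain $\alpha$. The second assertion now follows from Lemma 2.2. The argument for $\beta$ is symmetric. □

**Lemma 4.2.** *Suppose that a nonmajorized shape $x$ has no entry equal to $\alpha$ or $\beta$. Then:*

*(a) $U_i=\alpha$ and $L_j=\beta$ imply $i=j$; in particular, $u=\ell$;*

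*(b) for $k\ne u$, we have $x_k=L_k$ if $L_k<x_u$, and $x_k=U_k$ otherwise.*

**Proof:** All entries of $x$ lie in $(\beta,\alpha)$, so a pair $i\neq j$ violating (a) would be improving. For (b), if $L_k<x_u$ and $x_k>L_k$, then $(u,k)$ is improving. If $L_k\ge x_u$ and $x_k<U_k$, then $L_u=\beta<x_u\le x_k<U_k$, so $(k,u)$ is improving. Lemma 2.3 excludes each of these. □

Thus the third class has only $p$ candidates, and we can afford to test them all.

**Algorithm 1** (For listing the nonmajorized types). The input consists of $n$, $L$ and $U$. If $p=1$, return the type $\{n\}$ when $L_1\le n\le U_1$, and nothing otherwise. If $p\ge2$, return the types kept in the following steps.

(i) Run the algorithm on $\Gamma^+$. Add $\alpha$ to each type returned, and keep the result.

(ii) Run the algorithm on $\Gamma^-$. Add $\beta$ to each type returned, and keep the result unless it contains $\alpha$.

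(iii) Sort the parts other than $u$ by nondecreasing lower bound. For $r=0,\ldots,p-1$, put the first $r$ of them at their lower bounds and the rest at their upper bounds, and give part $u$ the size that makes the sum $n$. Keep the type of this shape if the shape is feasible, contains neither $\alpha$ nor $\beta$, and is found to be nonmajorized by Corollary 2.4. Discard repetitions within this step.

**Theorem 4.3.** *For every integer $n$ and all integer $p$-vectors $L\le U$:*

*(a) each type returned by Algorithm 1 is nonmajorized;*

*(b) each nonmajorized type is returned exactly once;*

*(c) at most $2^{p-1}$ types are returned; and*

*(d) the running time is $O(p2^p)$.*

**Proof:** (a) and (b). We use induction on $p$, the case $p=1$ being clear. By Lemma 4.1, step (i) keeps exactly the nonmajorized types that contain $\alpha$, and step (ii) keeps exactly those that contain $\beta$ but not $\alpha$, each once. By Lemma 4.2(b), every other nonmajorized type is a candidate in step (iii), and that step keeps exactly these types, each once.

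(c) This follows from (a), (b) and Theorem 3.1.

(d) Store each type as a linked list in nonincreasing order, with pointers to both ends. Adding $\alpha$ at the front, adding $\beta$ at the back and checking whether the first entry is $\alpha$ each take constant time. By (c), steps (i) and (ii) cost $O(2^p)$ apart from the recursive calls. Step (iii) costs $O(p^6)$, which is also $O(2^p)$. So the worst-case time satisfies
$$T(p)\le 2T(p-1)+c\,2^p$$
for a constant $c$. Dividing by $2^p$ and summing gives $T(p)=O(p2^p)$. This bound also covers writing out all the types in full. □

The following example shows why step (iii) uses Corollary 2.4 in place of the earlier rules for boundary cases.

*Example 4.1.* Let $L=(1,6,6,4,2,2)$, $U=(10,9,9,5,4,4)$ and $n=31$. Algorithm 2 of Chang et al. adjusts no bound in its first iteration. Its $E$-step, with $i=1$, $A=\{2,3\}$ and $B=\{4,5,6\}$, produces
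$$x=(5,9,9,4,2,2).$$
This is the boundary case $x_1=U_4$. The printed rule accepts $x$, because the range of each other part of $B$ meets the range $[4,5]$ of part 4 only in an endpoint. However, the feasible shape $(1,9,9,5,4,3)$ strictly majorizes $x$. Its type arises from that of $x$ by replacing the entries $2,2$ by $3,1$, so Algorithm 1 rejects $x$.

## 5. Deciding whether a majorizing shape exists

In this section we assume $\Gamma\ne\emptyset$ and recover Theorem 5.1 of Chang et al. (2006). The *top type* is the feasible type whose nonincreasing arrangement is lexicographically largest. The *bottom type* is the feasible type whose nondecreasing arrangement is lexicographically smallest.

The largest and smallest values of $x_k$ on $\Gamma$ are
$$\min\Big\{U_k,\ n-\sum_{j\ne k}L_j\Big\}\qquad\text{and}\qquad\max\Big\{L_k,\ n-\sum_{j\ne k}U_j\Big\}. \tag{5.1}$$
Taking these as the new bounds costs $O(p)$ time and leaves $\Gamma$ unchanged. After this is done, the top type contains $\alpha$, and by Lemma 4.1 its other entries form the top type of $\Gamma^+$. The same holds for the bottom type, $\beta$ and $\Gamma^-$. By repeating this step, both types can be computed and compared in $O(p^2)$ time.

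**Theorem 5.1.** *If $\Gamma\ne\emptyset$, a majorizing shape exists if and only if the top and bottom types coincide. In that case, every feasible shape of this common type is majorizing.*

**Proof:** The type of a majorizing shape is extreme in both lexicographic orders. Conversely, let $s$ be both top and bottom. We show by induction on $p$ that $s$ majorizes every feasible type $t$. The case $p=1$ is clear, and we may assume that $t$ is nonmajorized.

Use the bounds (5.1). A feasible shape of type $s$ has the entries $\alpha$ and $\beta$ in two distinct parts $i$ and $j$, so $U_i=\alpha$ and $L_j=\beta$. By Lemma 4.2(a), $t$ contains $\alpha$ or $\beta$; by symmetry, say $\alpha$. Deleting the largest entry $\alpha$ preserves both lexicographic orders, so by Lemma 4.1 the image of $s$ is both top and bottom in $\Gamma^+$. By induction it majorizes the image of $t$, and Lemma 2.2 shows that $s$ majorizes $t$. □
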